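# Optimal Offline-to-Online Regret of Thompson Sampling in Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent fine-tuned online should start as well as its offline data allow and then learn as fast as possible. Hu et al. (2024) bound the Bayesian regret of Thompson sampling in this setting. We sharpen their bound and prove a matching lower bound. Consider any prior over $d$-dimensional linear MDPs with horizon $H$, and $n$ offline episodes with coverage coefficient $C$. The regret over $K$ online episodes is
$$\tilde O\Big(dH^{3/2}\big(\sqrt{K+n_*}-\sqrt{n_*}\big)\Big),\qquad n_*=\frac{dn}{CH},$$
plus a term $\tilde O(d^2H^3)$ that appears only when $K>n_*$. This gains a factor $d$ for short online phases and $\sqrt{dH}$ for long ones. We also bound the regret of each individual episode. The algorithm resolves near-ties in the sampled model by a maximum-entropy rule. Some such rule is needed: the exactly greedy version can have constant initial regret with perfect coverage and arbitrarily much data.

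## 1 Introduction

Offline reinforcement learning (RL) produces a policy from logged experience, and online fine-tuning repairs what the log could not teach. The two phases favor different principles. Pessimism protects initial performance but may stop exploring, while optimism explores but may abandon a good policy.

Hu et al. (2024) proposed probability matching as a common principle for both phases. Their main theorem concerns linear MDPs with $N=Hn$ offline and $T=HK$ online transitions. Up to logarithms, it bounds the Bayesian regret of Thompson sampling (TS) by
$$d^{3/2}H^2\Big(\sqrt{K+n/C^\dagger}-\sqrt{n/C^\dagger}\Big),\tag{1}$$
where $C^\dagger$ measures how well the data cover the optimal policy. In this bound, an offline episode is worth $1/C^\dagger$ online episodes. No lower bound accompanies it, so we ask:

<p align="center"><i>How many online episodes is an offline episode worth, and can posterior sampling extract that value?</i></p>

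The worst-case answer is $d/(CH)$, where $C\le C^\dagger$. The table compares the rates, omitting logarithms.

| | Short online phase | Long online phase |
|---|---|---|
| Hu et al. (2024) | $KH^2\sqrt{d^3C^\dagger/n}$ | $\sqrt{d^3H^4K}$ |
| Upper bound (Theorem 2) | $KH^2\sqrt{dC/n}$ | $\sqrt{d^2H^3K}$ |
| Lower bound (Theorem 3) | $KH^2\sqrt{dC/n}$ | $\sqrt{d^2H^3K}$ |

We make three contributions. (1) We prove cumulative and per-episode bounds for arbitrary priors, using an algorithm that is not tuned to $C$. (2) We prove a lower bound for all algorithms. It matches up to logarithms except when $\max\{n_*,d^2H\}<K<d^2H^3$, where a gap of at most $\sqrt H$ remains. (3) We show that greedy TS must pay for the number of actions, and that maximum-entropy tie-breaking makes this cost doubly logarithmic.

### 1.1 Related Works

**Offline RL.** Zanette et al. (2021) obtain suboptimality of order $H^2\sqrt{dC/n}$, in our normalization, with a pessimistic actor-critic. The offline endpoint of our rate is therefore theirs, as is the use of softmax policies and mean features. Nguyen-Tang and Arora (2024) analyze pessimistic posterior sampling. The Bayesian coverage coefficient is due to Uehara and Sun (2021). These methods have no online phase.

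**Offline-to-Online RL.** Wagenmaker and Pacchiano (2023) study policy identification in linear MDPs. Tan et al. (2024) bound regret using coverage of all directions in part of the state-action space. The regret bound of Huang et al. (2025) uses coverage of suboptimal policies. We assume coverage of the optimal policy only. Chandak et al. (2026) prove matching bounds for linear bandits in particular spectral regimes and leave RL open.

**Bayesian RL and Variance-Aware Analysis.** We transfer confidence sets to posterior samples as in Osband et al. (2013). Goo and Hong (2026) prove minimax leading terms for TS in tabular and linear *mixture* MDPs without offline data. Like them, we bound the variance of the difference between sampled and true values by the regret itself. Their models have finitely many parameters, whereas a linear MDP need not.

The online endpoint $d\sqrt{H^3K}$ is attained by optimistic algorithms (Agarwal et al., 2023; He et al., 2023) and is optimal (Zhou et al., 2021). Zhao et al. (2026) reduce the additive term to $d^5H^4$ with an efficient algorithm. We also draw on the total-variance argument of Azar et al. (2017) and the global confidence sets of Zanette et al. (2020) and Jin et al. (2021).

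## 2 Preliminaries

### 2.1 Episodic Reinforcement Learning

The state space $\mathcal S$ is standard Borel, the action set is finite with $|\mathcal A|\ge2$, the horizon is $H\ge2$, and the initial state $s_1$ is fixed. Write $x=(s,a)$. For each step $h$ and each $x$, a model $M$ specifies the joint law of a reward in $[0,1]$ and a next state. Denote the mean reward by $r_h$ and the transition kernel by $P_h$, and set
$$T_hV=r_h+P_hV,\qquad \mathbb V_hV=P_hV^2-(P_hV)^2 .$$
Primes and superscripts on these operators indicate the model.

Value functions are $V^\pi_{h,M}$, $V^*_{h,M}$ and $Q^*_{h,M}$. Let $J_M(\pi)=V^\pi_{1,M}(s_1)$ and $J_M^*=V^*_{1,M}(s_1)$. Expectation along a trajectory is $\mathbb E^\pi_M$. The policy $\pi_M^*$ is greedy for $Q^*_M$, with ties broken by a fixed order on $\mathcal A$. The regret of episode $k$ is $\Delta_k=J_M^*-J_M(\pi_k)$.

### 2.2 Linear Function Approximation

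Let $\mathcal L$ be the span of the coordinates of a known bounded map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$. Let $\mathcal L_1$ be its unit ball in the supremum norm. A model is *linear* if $r_h\in\mathcal L$ and $P_hV\in\mathcal L$ for all $h$ and all bounded measurable $V$. This includes the linear MDPs of Jin et al. (2020) used by Hu et al. Our hard instances also satisfy their norm bounds.

### 2.3 Offline Data and Bayesian Learning

The true model $M$ is drawn from an arbitrary prior over linear models. Given $M$, the data are $n\ge0$ i.i.d. episodes whose law is a known function of $M$. Each contains one transition per step: $x_h\sim\rho_h^M$, followed by a reward and next state drawn from $M$ given $x_h$. Examples are trajectories of a behavior policy and independent draws from fixed distributions $\rho_h$.

The history $\mathcal H_k$ consists of these data and the policies and trajectories of the online episodes before $k$. We study $\mathrm{BayesRegret}(n,K)=\mathbb E\sum_{k\le K}\Delta_k$.

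**Definition 1 (Coverage).** With $0/0=0$, let
$$\kappa_h(M)=\sup_{g\in\mathcal L}\frac{\big(\mathbb E_M^{\pi_M^*}g(x_h)\big)^2}{\mathbb E_{\rho_h^M}g^2},\qquad C=\max_h\mathbb E\,\kappa_h(M).$$

The coefficient $C^\dagger$ has $\mathbb E_M^{\pi_M^*}[g(x_h)^2]$ in the numerator instead. Since $1\in\mathcal L$, we have $1\le C\le C^\dagger$. If $C^\dagger$ is evaluated at a posterior, its expectation is still at least $C$.

Throughout, $c$ is a positive absolute constant that may change between lines, and
$$\iota=\log\big(dH(n+K)\log(2|\mathcal A|)\big),\qquad\delta=\frac1{n+K},\qquad\varepsilon=\frac{\delta}{2H^2}.$$
We adopt the usual measurability conventions for suprema over models.

## 3 Theoretical Analysis

We draw one model per episode, as the proofs of Hu et al. do (their pseudocode redraws at each step). The agent then plays a smooth substitute for the optimal policy of that model.

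**Definition 2 (Matched policy).** Let $B=8\sqrt{dH^3}\log|\mathcal A|/\varepsilon^2$. A matched policy $\pi_M$ has the form $\pi_{M,h}(a|s)\propto e^{w_h(s,a)}$, with $w_h\in\mathcal L$ and $\|w_h\|_\infty\le B$. For every $h$ it satisfies:

- **(i)** $V^*_{h,M}(s)-\sum_a\pi_{M,h}(a|s)Q^*_{h,M}(s,a)\le H\varepsilon$ for all $s$;
- **(ii)** $\big|\mathbb E_M^{\pi_M}g(x_h)-\mathbb E_M^{\pi_M^*}g(x_h)\big|\le\varepsilon$ for all $g\in\mathcal L_1$.

Section 4 constructs such a policy for every model. *Matched TS* draws $M_k$ from the posterior given $\mathcal H_k$ and plays $\pi_k=\pi_{M_k}$. *Greedy TS* plays $\pi^*_{M_k}$.

### 3.1 Per-Episode Analysis

A cumulative bound allows isolated bad episodes. Our first result bounds the expected loss at every point of fine-tuning.

**Theorem 1.** For every prior and every $k\le K$, matched TS satisfies
$$\mathbb E\Delta_k\le\frac{c\,\iota\,dH^2}{\sqrt{k+dn/C}}.$$

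*Proof.* See Appendix C.1.

Summing over $k$ already improves (1) by a factor of at least $\sqrt d$, up to logarithms, for all $n$ and $K$.

### 3.2 Optimal Regret in Linear MDPs

**Theorem 2 (Main result).** Let $n_*=dn/(CH)$. For every prior, matched TS satisfies
$$\mathrm{BayesRegret}(n,K)\le c\,\iota\,dH^{3/2}\Big(\sqrt{K+n_*}-\sqrt{n_*}\Big)+c\,\iota^3d^2H^3\,\mathbf 1\{K>n_*\}.$$

*Proof.* See Appendix C.2.

**Theorem 3 (Lower bound).** Let $d\ge9$, $H\ge2$, $\bar C\ge8$, $n\ge0$ and $K\ge1$, and put $\bar n=dn/(\bar CH)$. There are a prior and fixed distributions $\rho_h$ with $C^\dagger\le\bar C$ for which every algorithm has
$$\mathrm{BayesRegret}(n,K)\ge c\min\Big\{HK,\ dH^{3/2}\big(\sqrt{K+\bar n}-\sqrt{\bar n}\big)\Big\}.$$
If $K\ge d^4/(H\bar C^2)$, the same holds for data consisting of trajectories of a known behavior policy.

*Proof.* See Appendix C.3.

Theorem 2, together with the trivial bound $HK$, is thus optimal up to logarithms unless $\max\{n_*,d^2H\}<K<d^2H^3$. In that window, summing Theorem 1 comes within $\sqrt H$ of the lower bound.

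The same analysis handles priors with $C=\infty$, and it gives a frequentist guarantee when a coverage bound is known.

**Corollary 4.**

(a) Let $\mathcal U$ be any set of models, with prior mass $p$. Put $C'=\max_h\mathbb E[\kappa_h(M)\mathbf 1\{M\notin\mathcal U\}]$. For $n\ge1$, matched TS has Bayesian regret at most
$$c\Big(KH^2\sqrt{\iota dC'/n}+\iota d\sqrt{H^3pK}+\iota^3d^2H^3\Big).$$

(b) Let $\mathcal M$ be a known class of linear models with $\kappa_h\le\bar C$ for all $h$. There is an algorithm whose regret on each $M\in\mathcal M$ obeys the bound of Theorem 2, with $\bar C$ in place of $C$, with probability at least $1-\delta$.

*Proof.* See Appendix C.2.

Coverage controls the features that a sampled policy visits *in the sampled model*. In the true model, the policy may reach other states and choose uncovered actions there. A greedy policy over many actions can hide this behavior from the data.

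**Proposition 5 (Greedy TS).**

(a) For every $n\ge1$ there is an instance with $d=4$, $H=2$, $C^\dagger=1$ and $\log|\mathcal A|=O(n)$ on which greedy TS has $\mathbb E\Delta_1\ge1/32$.

(b) Greedy TS satisfies Theorem 2 with the first factor $\iota$ replaced by $\iota+\sqrt{\log|\mathcal A|}$.

*Proof.* See Appendix C.4.

By (a), no bound of the form (1) holds for greedy TS uniformly over priors and action sets. By (b), our improvement applies to greedy TS itself when there are polynomially many actions.

## 4 Method

We build $\pi_M$ by maximum causal entropy feature matching (Ziebart et al., 2010). By John's theorem, $\mathcal L$ has a Euclidean norm with
$$\|g\|_2\le\|g\|_\infty\le\sqrt{\dim\mathcal L}\,\|g\|_2.\tag{2}$$
Set $\Lambda=H\log|\mathcal A|$, $U=2\Lambda\sqrt{dH}/\varepsilon$, $R=(2U+\Lambda)/\varepsilon$ and $\eta=\varepsilon^2/(2\Lambda)$. For $u\in\mathcal L^H$, run soft value iteration in $M$:
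$$\hat V_{H+1}=0,\qquad w_h=\tfrac RHr_h+u_h+P_h\hat V_{h+1},\qquad\hat V_h(s)=\log\sum_ae^{w_h(s,a)}.$$
Let $\pi^u_h\propto e^{w_h}$. Define $\pi_M=\pi^u$ at the minimizer of
$$F(u)=\hat V_1(s_1)-\mathbb E_M^{\pi_M^*}\sum_h\big(\tfrac RHr_h+u_h\big)(x_h)+\frac\eta2\sum_h\|u_h\|_2^2 .$$

**Lemma 6.** The minimizer exists and is unique, and $\pi_M$ is a matched policy.

*Proof.* See Appendix A.

**Offline Phase.** Condition the prior on the data.

**Online Phase.** In episode $k$, draw $M_k$ from the posterior, play $\pi_{M_k}$, and condition on the trajectory.

## 5 Conclusion

In the worst case over linear MDPs, $n$ offline episodes are worth about $dn/(CH)$ online ones, and matched TS attains the corresponding regret. The results are statistical and assume exact sampling and planning. We have not determined whether the additive term $d^2H^3$ can be lowered to $d^2H^2$, or whether the factor $H^2$ in Theorem 1 is needed for large $k$.

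---

# Appendix

**Conventions.** Except in the two hard instances, rewards are divided by $H$. Values then lie in $[0,1]$, the right side of (i) becomes $\varepsilon$, and final regret bounds must be multiplied by $H$. We write $\mathbb E_i=\mathbb E^{\pi_i}_M$ for expectation over a fresh trajectory in the true model, with all models and policies held fixed.

Let $\mathcal V$ consist of the functions $\mathcal S\to[0,1-1/H]$ of the form $\max_aq(s,a)$ or $\sum_a\pi(a|s)q(s,a)$. Here $q\in\mathcal L_1$, and $\pi\propto e^w$ with $w\in\mathcal L$ and $\|w\|_\infty\le B$. For all $h\in[H]$ and all linear models $M',M''$, this class contains $V^*_{h+1,M'}$ and $V^{\pi_{M'}}_{h+1,M''}$.

The confidence sets $\mathcal C_k$ and the radius $\beta=cd\iota\ge1$ come from Lemma 8. Put $a_k=J^*_{M_k}-J_M(\pi_k)\le1$. Given $\mathcal H_k$, the models $M_k$ and $M$ have the same law, so
$$\mathbb E\Delta_k=\mathbb Ea_k,\qquad\mathbb P(M_k\notin\mathcal C_k)=\mathbb P(M\notin\mathcal C_k)\le\delta.\tag{3}$$
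Telescoping the Bellman equations gives
$$J_{M''}(\pi)-J_{M'}(\pi)=\sum_h\mathbb E^\pi_{M'}\big[(T_h''-T_h')V^\pi_{h+1,M''}(x_h)\big].\tag{4}$$

## A Algorithm Details

*Proof of Lemma 6.* By the variational formula for log-sum-exp and backward induction,
$$\hat V_h(s)=\max_\pi\mathbb E^\pi_M\Big[\sum_{t\ge h}\big((Rr_t+u_t)(x_t)+\mathrm{Ent}(\pi_t(\cdot|s_t))\big)\,\Big|\,s_h=s\Big],$$
and $\pi^u$ attains the maximum. Hence $F$ is strongly convex, $F(u)\ge\frac\eta2\|u\|_2^2$, and $F(0)\le\Lambda$. Its unique minimizer satisfies $\|u\|_2\le2\Lambda/\varepsilon$. By (2), $\sum_h\|u_h\|_\infty\le U$.

Differentiating the recursion shows that the derivative of $\hat V_1(s_1)$ with respect to $u_h$, in direction $g$, is $\mathbb E^{\pi^u}_Mg(x_h)$. Stationarity therefore gives
$$\big|\mathbb E_M^{\pi^u}g(x_h)-\mathbb E_M^{\pi_M^*}g(x_h)\big|=\eta|\langle u_h,g\rangle|\le\varepsilon\|g\|_\infty,$$
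which is (ii).

The variational formula also gives $RV_h^*-U\le\hat V_h\le RV_h^{\pi^u}+U+\Lambda$. Thus $V_h^*-V_h^{\pi^u}\le\varepsilon$ everywhere, which implies (i). Finally, $\|w_h\|_\infty\le R+U+\Lambda\le B$. ∎

## B Additional Propositions

**Proposition 7.** Suppose $M\in\mathcal C_K$. Let $\mathcal K\subseteq[K]$ be such that, for each $k\in\mathcal K$, we have $M_k\in\mathcal C_k$ and $\pi_k$ satisfies (i) for $M_k$. Then
$$\sum_{k\in\mathcal K}a_k\le\frac12\sum_{k\in\mathcal K}\Delta_k+c\,\iota d\sqrt{H|\mathcal K|}+c\,\iota^3d^2H^2.$$

*Proof.* The variance weights in Lemma 8 depend on the sampled model. We replace them with weights that depend only on the past episode being weighted and on a dyadic scale.

For $k\in\mathcal K$, let $V^k,Q^k$ be the optimal values of $M_k$. Set $\mathrm{gap}^k_h=V^k_h-Q^k_h\ge0$ and $g^k_h=(T_h^k-T_h)V^k_{h+1}\in\mathcal L_1$. For $\mathbf g\in\mathcal L_1^H$, let $e_i(\mathbf g)=\sum_h\mathbb E_i|g_h(x_h)|$. Value functions without the index $k$ refer to $M$.

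**Step 1: sampled values along earlier policies.** For any $i$, telescoping gives
$$V_h^k(s)-V_h^{\pi_i}(s)=\mathbb E_i\Big[\sum_{t\ge h}(\mathrm{gap}_t^k+g_t^k)(x_t)\,\Big|\,s_h=s\Big].\tag{5}$$
With $i=k$ and $h=1$, this yields $a_k\le H\varepsilon+e_k(\mathbf g^k)$. Using (5) first at step $h$ and then at step 1,
$$\mathbb E_i|V_h^k-V_h^{\pi_i}|(s_h)\le\mathbb E_i\sum_{t=1}^H(\mathrm{gap}_t^k+|g_t^k|)(x_t)\le J^*_{M_k}-J_M(\pi_i)+2e_i(\mathbf g^k).$$
We have $J^*_{M_k}-J_M^*\le a_k$. Also $0\le\mathbb E_i(V_h^*-V_h^{\pi_i})(s_h)\le\Delta_i$, because $\Delta_i$ is the expected sum of the true gaps. Therefore
$$\mathbb E_i(V_h^k-V_h^*)^2(s_h)\le\mathbb E_i|V_h^k-V_h^*|(s_h)\le a_k+2\Delta_i+2e_i(\mathbf g^k).\tag{6}$$

**Step 2: variances.** Let $v_{i,h}=\mathbb E_i\mathbb V_hV^*_{h+1}(x_h)$. Write $y_h=V_h^*(s_h)$ and $p_h=P_hV^*_{h+1}(x_h)\le y_h$. Then
$$\sum_hv_{i,h}=\sum_h\mathbb E_i(y_h^2-p_h^2)-y_1^2\le2\sum_h\mathbb E_i(y_h-p_h)-y_1^2=2y_1-y_1^2\le1.$$
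If $\tau\ge\max\{a_k,1/H\}$, then (6) gives
$$\mathbb E_i\big[2\mathbb V_hV^k_{h+1}+1/H+|g_h^k|\big]\le9\big(v_{i,h}+\Delta_i+e_i(\mathbf g^k)+\tau\big).$$
By Lemma 8 and the inequality $(\mathbb E|g|)^2\le\mathbb E[g^2/w]\,\mathbb Ew$, the tuple $\mathbf g=\mathbf g^k$ satisfies
$$\sum_{i<k}\frac{(\mathbb E_i|g_h(x_h)|)^2}{v_{i,h}+\Delta_i+e_i(\mathbf g)+\tau}\le9\beta\qquad\text{for all }h.\tag{7}$$

**Step 3: common weights.** Fix $\tau$ in the grid $\{2^j/H:0\le j\le\lceil\log_2H\rceil\}$. For every $k\in[K]$, let $\mathcal G_k$ be the set of $\mathbf g\in\mathcal L_1^H$ satisfying (7). Define
$$W_k=\sup_{\mathbf g\in\mathcal G_k}e_k(\mathbf g),\qquad\omega_{k,h}=v_{k,h}+\Delta_k+W_k+\tau,\qquad N_{k,h}(g)=\frac{\mathbb E_k|g(x_h)|}{\sqrt{\omega_{k,h}}}.$$
The sets $\mathcal G_k$ decrease in $k$. Hence every $\mathbf g\in\mathcal G_k$ has $e_i(\mathbf g)\le W_i$ for $i<k$, and so
$$\|g_h\|_\infty^2+\sum_{i<k}N_{i,h}(g_h)^2\le b:=10\beta.$$
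Let $\ell_{k,h}$ be the quantities of Lemma 9 for the seminorms $N_{k,h}\le\sqrt H\|\cdot\|_\infty$, and put $\ell_k=\sum_h\ell_{k,h}$. Then $W_k\le\sum_h\sqrt{b\,\omega_{k,h}\ell_{k,h}}$. Cauchy–Schwarz and Lemma 9 give
$$W_k^2\le b\ell_k(1+H\Delta_k+HW_k+H\tau),\qquad\sum_{k\le K}\min\{1,\ell_k\}\le cdH\iota.\tag{8}$$

**Step 4: summation.** For $k\in\mathcal K$, use the smallest grid point $\tau\ge a_k$. Then $\mathbf g^k\in\mathcal G_k$, so $a_k\le H\varepsilon+W_k$.

If $\tau>1/H$, then $a_k>\tau/2\ge1/H$. Since $H\varepsilon\le1/(2H)$, we get $W_k\ge a_k/2$, and thus $1+H\tau\le6HW_k$. In all cases,
$$W_k^2\le b\ell_k\big(2\cdot\mathbf 1\{\tau=1/H\}+H\Delta_k+7HW_k\big).$$
Solve this quadratic inequality and use $\sqrt{b\ell_kH\Delta_k}\le(\Delta_k+bH\ell_k)/2$ to obtain
$$a_k\le H\varepsilon+\tfrac12\Delta_k+\sqrt{2b\ell_k}\,\mathbf 1\{\tau=1/H\}+8bH\ell_k.$$
As $a_k\le1$, we may replace $\ell_k$ by $\min\{1,\ell_k\}$. Now sum over $\mathcal K$ using (8). The square-root term involves one grid point and contributes at most $c\sqrt{b|\mathcal K|dH\iota}$. The last term involves $O(\iota)$ grid points and contributes at most $cb\,dH^2\iota^2$. Finally, $KH\varepsilon\le1$. ∎

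## C Missing Proofs

### C.1 Proof of Theorem 1

Let $D_k(\pi)=\sup_{M',M''\in\mathcal C_k}|J_{M'}(\pi)-J_{M''}(\pi)|\le1$, with $\sup\emptyset=0$. If $M,M_k\in\mathcal C_k$, then (i) gives $a_k\le H\varepsilon+D_k(\pi_k)$. By (3),
$$\mathbb E\Delta_k\le\mathbb ED_k(\pi_k)+3\delta.$$

**Offline bound.** Let $n\ge1$ and $M',M''\in\mathcal C_k$. Apply (4) with $\pi=\pi_{M'}$. Each integrand $g_h$ belongs to $\mathcal L_1$, and Lemma 8 gives $\mathbb E_{\rho_h^{M'}}g_h^2\le2\beta/n$. Property (ii), Definition 1 and the triangle inequality yield
$$D_k(\pi_{M'})\le2\sum_h\Big(\sqrt{2\beta\kappa_h(M')/n}+\varepsilon\Big).\tag{9}$$
Take $M'=M_k$, whose marginal law is the prior. Using Jensen's inequality, $C\ge1$ and $\delta\le1/n$, we obtain
$$\mathbb E\Delta_k\le cH\sqrt{\iota dC/n}.\tag{10}$$

**Online bound.** Suppose $M\in\mathcal C_K$. Apply Lemma 9 to $N_{i,h}(g)=(\mathbb E_ig(x_h)^2)^{1/2}$. For $M''\in\mathcal C_i$, use (4) with $M'=M$ and $\pi=\pi_i$. By Lemma 8, its integrands satisfy $\|g_h\|_\infty^2+\sum_{j<i}N_{j,h}(g_h)^2\le3\beta$. Therefore
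$$\sum_{i\le k}D_i(\pi_i)\le2\sum_h\sum_{i\le k}\sqrt{3\beta\min\{1,\ell_{i,h}\}}\le c\,\iota dH\sqrt k.$$
The function $D_i$ is determined by $\mathcal H_i$, so $\mathbb ED_i(\pi_i)=\mathbb ED_i(\pi_M)$. This is nonincreasing in $i$, because the confidence sets are nested. Hence
$$\mathbb ED_k(\pi_k)\le\frac1k\sum_{i\le k}\mathbb ED_i(\pi_i)\le\frac{c\,\iota dH}{\sqrt k}+\delta.$$
Take the smaller of the two bounds and multiply by $H$. ∎

### C.2 Proofs of Theorem 2 and Corollary 4

*Theorem 2.* On the event $M\in\mathcal C_K$, apply Proposition 7 with $\mathcal K=\{k:M_k\in\mathcal C_k\}$. By (3), the normalized Bayesian regret $\mathcal R$ satisfies
$$\mathcal R\le\tfrac12\mathcal R+c\,\iota d\sqrt{HK}+c\,\iota^3d^2H^2+2K\delta.$$
Use this when $K>n_*$. When $K\le n_*$, sum (10) to get $\mathcal R\le cd\sqrt{\iota H}\,K/\sqrt{n_*}$. The theorem follows from
$$\tfrac13\min\{\sqrt K,K/\sqrt{n_*}\}\le\sqrt{K+n_*}-\sqrt{n_*}\le\min\{\sqrt K,K/\sqrt{n_*}\}.\tag{11}$$

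*Corollary 4(a).* Use $\mathcal K=\{k:M_k\in\mathcal C_k\cap\mathcal U\}$ instead, so that $\mathbb E|\mathcal K|\le pK$. When $M_k\in\mathcal C_k\setminus\mathcal U$, bound $a_k\le H\varepsilon+D_k(\pi_k)$ by (9). Take expectations as above and apply Jensen's inequality.

*Corollary 4(b).* Choose $M_k\in\mathcal C_k\cap\mathcal M$ to maximize $J^*_{M_k}$ within $\varepsilon$, and play $\pi_{M_k}$. If the set is empty, play arbitrarily. On the event $M\in\mathcal C_K$, we have $\Delta_k\le a_k+\varepsilon$ for all $k$. Apply Proposition 7 with $\mathcal K=[K]$ if $K>dn/(\bar CH)$. Otherwise apply (9) with $M'=M_k$. ∎

### C.3 Proof of Theorem 3

We use a hypercube chain in the style of Zhou et al. (2021) and add rare, noisy *probes* that supply the offline coverage. Set $m=d-4$, $H_0=\lfloor H/2\rfloor$, $G=H-H_0$, and
$$\lambda=\sqrt{8H/\bar C}\le\sqrt H,\qquad\gamma=\frac1{200}\min\Big\{\frac1H,\ \frac m{\sqrt{HK}},\ \sqrt{\frac{m\bar C}n}\Big\}.$$

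**Models.** Draw $\theta_1,\dots,\theta_{H_0}$ independently and uniformly from $\{\pm\gamma\}^m$. Besides $s_1$, there are absorbing states $+$ and $-$. At steps $h\le H_0$, rewards are zero and there are two kinds of action at $s_1$.

- A *move* $z\in\{0,\pm1/m\}^m$ leads to $\pm$ with probability $\frac1{2H}\pm\langle z,\theta_h\rangle$, and otherwise stays at $s_1$.
- A *probe* $z\in\{\pm\lambda e_j:j\le m\}$ leads to $+$ with probability $\frac14+\langle z,\theta_h\rangle$, and otherwise to $-$.

At steps $h>H_0$, the state $+$ pays 1 and $-$ pays 0. A move pays $1/2$ and stays at $s_1$, and a probe pays 0 and leads to $-$. The null move $z=0$ comes first in the tie-breaking order.

Let $\alpha\in\mathbb R^4$ be the indicator of the type: move, probe, $+$ or $-$. Set $z=0$ at the absorbing states. The model is linear in $\phi=(\alpha,z/\max\{1,\lambda\})/\sqrt2$, and $\|\phi\|\le1$. Four of the representing measures have total variation $\sqrt2$, and the others have total variation at most $1/50$. The reward parameter has norm at most 2. The usual $\sqrt d$ bounds therefore hold.

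**Data.** At $s_1$ and $h\le H_0$, the behavior policy plays a uniform probe with probability $1/H$. Otherwise it plays the null move. By sign symmetry, its marginals $\rho_h$ do not depend on $\theta$.

For the version with fixed distributions, relocate the probes to an additional unreachable state, filling unused action slots with duplicates. Then draw the $x_h$ independently with these same feature marginals. In both versions, the expected number of offline probes is at most $n$.

**Coverage.** Write $g=\langle a,\alpha\rangle+\langle y,z\rangle$ with $a=(a_1,a_2,a_+,a_-)$, and let $t=\min\{h-1,H_0\}$. Under $\rho_h$, the null move has probability at least $(1-1/H)^H\ge1/4$. Hence
$$\mathbb E_{\rho_h}g^2\ge\frac{a_1^2}4+\mathbf 1\{h\le H_0\}\frac{\lambda^2\|y\|^2}{4Hm}+\frac t{8H}(a_+^2+a_-^2).$$
For $h\le H_0$, null moves guarantee value $G/2$, while a probe has value at most $3G/8$. So the optimal policy plays $z=\mathrm{sign}(\theta_h)/m$ at these steps, and the null move afterwards. Thus
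$$\mathbb E_M^{\pi_M^*}g(x_h)^2\le2a_1^2+\mathbf 1\{h\le H_0\}\frac{2\|y\|^2}m+\frac{3t}{4H}(a_+^2+a_-^2).$$
Comparing terms gives $C^\dagger\le\max\{8,8H/\lambda^2,6\}=\bar C$.

**Information.** Suppose that some algorithm has Bayesian regret below $G\gamma H_0K/8$. Let $Z$ count its online probes at steps $h\le H_0$. Each has gap at least $G/8$, so $\mathbb EZ\le\gamma H_0K\le K/8$. In the version with fixed distributions, $Z=0$.

Let $\theta'$ be $\theta$ with coordinate $(h,j)$ flipped, and let $\mathbb P_\theta$ be the law of all observations. Bound KL divergence by $\chi^2$ divergence. A move at step $h$ then contributes at most $32H\gamma^2/m^2$, and a probe of coordinate $(h,j)$ at most $40\lambda^2\gamma^2$. Null moves and all other observations contribute nothing. By the chain rule, the average of $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})$ over $\theta,h,j$ is at most
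$$\frac{32KH\gamma^2}{m^2}+\frac{40\lambda^2\gamma^2(n+\mathbb EZ)}{mH_0}\le\frac{32+960}{200^2}+\frac{320H\gamma^2\,\mathbb EZ}{\bar CmH_0}.$$
The last term vanishes for fixed distributions. For trajectories it is at most $320HK\gamma^3/(\bar Cm)\le320/200^3$, because $K\ge d^4/(H\bar C^2)$. The total is below $1/32$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/8$.

**Regret.** For $h\le H_0$, let $E_\theta^{k,h,j}$ be the event that episode $k$ is at $s_1$ at step $h$ and the action is not a move with $z_j\theta_{h,j}>0$. The gap incurred at that step is at least $(G\gamma/m)\sum_j\mathbf 1\{E_\theta^{k,h,j}\}$.

The events for $\theta$ and $\theta'$ together cover $\{s_{k,h}=s_1\}$, so
$$\mathbb P_\theta(E_\theta^{k,h,j})+\mathbb P_{\theta'}(E_{\theta'}^{k,h,j})\ge\mathbb P_\theta(s_{k,h}=s_1)-\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'}).$$
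Each move leaves $s_1$ with probability $1/H$, so $\sum_k\mathbb P(s_{k,h}=s_1)\ge K/2-\mathbb EZ$. Averaging over $\theta$ and summing, the regret is at least
$$\frac{G\gamma H_0}2\Big(\frac K2-\frac K8-\frac K8\Big)=\frac{G\gamma H_0K}8,$$
a contradiction. Every algorithm therefore has regret at least $G\gamma H_0K/8\ge\gamma H^2K/48$. Substitute $\gamma$ and apply (11) with $\bar n$. ∎

### C.4 Proof of Proposition 5

**(a)** The construction resembles the failures of empirical risk minimization with many labels (Daniely and Shalev-Shwartz, 2014).

Models are indexed by $\nu=(X,z)$, where $X\subset[4n]$ has size $2n$ and $z\in\{1,2\}$. The prior is uniform. Choose distinct unit vectors $p_\nu\in\mathbb R_{\ge0}^2$ close enough to $e_z$ that $\langle p_\nu,p_{\nu'}\rangle\le1/4$ whenever $z\ne z'$. Choose $\alpha\in(1/2,1]$ such that $\alpha\langle p_\nu,p_{\nu'}\rangle<1/2$ for all $\nu\ne\nu'$.

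The states are $s_1$ and the elements of $[4n]$. There is one *safe* action and one action for each $\nu$. Up to a factor $1/\sqrt2$, the features are as follows.

- At $j\in[4n]$, the safe action has feature $(1,1,0,0)$.
- At $j\in[4n]\setminus X$, the action $\nu=(X,z)$ has feature $(1,0,p_\nu)$.
- Every other pair has feature $(1,0,0,0)$.

In model $\nu$, step 1 pays nothing and leads to a uniform element of $X$. At step 2, the feature $(1,b,p)$ pays $b/2+\alpha\langle p,p_\nu\rangle$ and leads to $s_1$. These are linear MDPs.

The safe action is uniquely optimal on $X$, and the action $\nu$ is uniquely optimal on $[4n]\setminus X$. Let the behavior policy always play safe. It produces the same features as the optimal policy, so $C^\dagger=1$.

The data reveal at most $n$ elements of $X$ and nothing about $z$. Let $(X',z')$ be the posterior draw, and let $j$ be the state reached in the first online episode. With probability at least $1/2$, $j$ is absent from the data. Given this, $j\notin X'$ with probability at least $1/2$. Independently, $z'\ne z$ with probability $1/2$. On these events, greedy TS earns at most $1/4$ instead of $1/2$. Hence $\mathbb E\Delta_1\ge1/32$.

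**(b)** Greedy policies satisfy (i), so the proof for $K>n_*$ is unchanged. It remains to replace (10), which we do by offset symmetrization (Liang et al., 2015).

Let $\mathcal V'$ consist of the functions $s\mapsto q(s,\pi_w(s))$ with range in $[0,1-1/H]$, where $q\in\mathcal L_1$ and $\pi_w$ is greedy for $w\in\mathcal L$. Fix $M$ and $h$. For $V\in\mathcal V'$ and nonnegative $u\in\mathcal L_1$, put
$$Y=r+V(s'),\qquad\xi=(u(x)-Y)^2-(T_hV(x)-Y)^2,\qquad\zeta=\xi-\xi^2/16.$$
Then $|\xi|\le1$, $\mathbb E\xi=\mathbb E_{\rho_h^M}(u-T_hV)^2$ and $\mathbb E\xi^2\le4\mathbb E\xi$. For offline sample $i$, it follows that
$$\tfrac12\mathbb E\xi-\xi_i\le\mathbb E\zeta-\zeta_i-(\mathbb E\xi^2+\xi_i^2)/16.$$
Let $S=\sup_{u,V}\sum_i(\frac12\mathbb E\xi-\xi_i)$. Introduce an independent sample, marked by primes, and uniform signs $\sigma_i$. By Jensen's inequality and symmetry,
$$\mathbb Ee^{S/20}\le\mathbb E\sup_{u,V}\exp\Big(\frac1{20}\sum_i\Big[\sigma_i(\zeta_i'-\zeta_i)-\frac{\xi_i'^2+\xi_i^2}{16}\Big]\Big).$$
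For fixed $(u,V)$, the expectation over the signs is at most 1, because $|\zeta|\le\frac{17}{16}|\xi|$ and $2(17/16)^2/800\le1/320$.

On the $2n$ sampled next states, $\pi_w$ is determined by the signs of at most $n|\mathcal A|^2$ linear forms in $w$. There are at most $(2n|\mathcal A|^2+1)^d$ such sign patterns. Covering $q$, $u$ and $T_hV$ at scale $1/n$ changes the exponent by $O(1)$. By Markov's inequality, with probability at least $1-\delta$,
$$S\le\beta':=cd(\iota+\log|\mathcal A|)\qquad\text{for all }h.$$

This event depends only on the model and the offline data, so it holds for $M_k$ with the same probability. Suppose it holds for both. Apply it to $M_k$ with $u=T_hV$, and to $M$ with $u=T_h^kV$. The empirical terms cancel when the two inequalities are added, leaving
$$n\,\mathbb E_{\rho_h^{M_k}}\big((T_h-T_h^k)V\big)^2\le4\beta'\qquad\text{for all }V\in\mathcal V'.$$
Now (4), with $M'=M_k$ and $M''=M$, gives $a_k\le\sum_h\sqrt{4\beta'\kappa_h(M_k)/n}$. This proves (10) with $\iota+\log|\mathcal A|$ in place of $\iota$. ∎

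## D Auxiliary Lemmas

**Lemma 8 (Confidence sets).** There are $\beta=cd\iota$ and sets of linear models $\mathcal C_1\supseteq\dots\supseteq\mathcal C_K$, with $\mathcal C_k$ determined by $\mathcal H_k$, such that under any algorithm $\mathbb P(M\in\mathcal C_K\mid M)\ge1-\delta$. Moreover, let $M',M''\in\mathcal C_k$, $h\in[H]$ and $V\in\mathcal V$, and put
$$g=(T_h''-T_h')V,\qquad y=\frac{g^2}{2\mathbb V_h'V+1/H+|g|}\ \ge\ \frac{g^2}2 .$$
Then
$$n\,\mathbb E_{\rho_h^{M'}}y\le\beta\qquad\text{and}\qquad\sum_{i<k}\mathbb E_{M'}^{\pi_i}y(x_h)\le\beta.$$

*Proof.* For a tuple $(V,g,m,p,q)\in\mathcal V\times\mathcal L_1^4$ with $m\ge0$, define
$$\lambda=\frac g{4\big(2[p-q^2]_++1/H+|g|\big)},\qquad f(x,r,s')=\lambda(x)\big(r+V(s')-m(x)\big).$$
Then $|f|\le1/4$ and $0\le\lambda g\le1/4$. Call the tuple *centered for $M'$* if $(m,p,q)=(T_h'V,P_h'V^2,P_h'V)$.

Let $x_i$ be the step-$h$ pair in episode $i$, and let $f_i$ be the value of $f$ on that transition. Let $\mu_i'$ be $\rho_h^{M'}$ for an offline episode, and the step-$h$ occupancy of $\pi_i$ in $M'$ for an online one. Define $\mathcal C_k$ as the set of $M'$ satisfying
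$$\sum_{i\in I}\big(\mathbb E_{M'}[f\mid x_i]-f_i-f_i^2\big)\le\beta_0\quad\text{for all tuples},\tag{12}$$
$$\sum_{i\in I}\Big(\tfrac14\mathbb E_{\mu_i'}[\lambda g]-(\lambda g)(x_i)+f_i+f_i^2\Big)\le\beta_0\quad\text{for all tuples centered for }M'.\tag{13}$$
Both are required for every $h$, with $I$ equal to the set of offline episodes and to each online prefix $\{1,\dots,j\}$, $j<k$. The sets $\mathcal C_k$ are nested by construction.

Condition on $M$, take $M'=M$, and fix a tuple. Since $e^{-f-f^2}\le1-f$, the exponential of the sum in (12) is a supermartingale.

For a centered tuple, $\mathbb E[f\mid x]=0$ and
$$\mathbb E[f^2\mid x]\le\lambda^2(2\mathbb V_hV+1/H)\le\lambda g/4.$$
Since $e^{f+f^2}\le1+f+2f^2$ for $|f|\le1/4$,
$$\mathbb E\big[e^{-\lambda g+f+f^2}\mid x\big]\le e^{-\lambda g/2}\le1-\lambda g/4.$$
Averaging over $x$ shows that the exponential of the sum in (13) is also a supermartingale.

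All summands are $O(H)$-Lipschitz in the tuple, in the supremum norm. A centered tuple is $O(1)$-Lipschitz in $(V,g)$. Softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$, and $\log B=O(\iota)$. Hence both families of tuples have nets at scale $1/(H(n+K))$ of logarithmic size $O(d\iota)$. Ville's inequality and a union bound give $M\in\mathcal C_K$ with probability at least $1-\delta$, for $\beta_0=cd\iota$.

Finally, take $g=(T_h''-T_h')V$ and the tuple centered for $M'$. Then $\mathbb E_{M''}[f\mid x]=\lambda g=y/4$. Adding (12) for $M''$ to (13) for $M'$ gives $\sum_{i\in I}\mathbb E_{\mu_i'}y\le32\beta_0=:\beta$. ∎

**Lemma 9 (Elliptical potential for seminorms).** Let $N_1,\dots,N_K$ be seminorms on $\mathcal L$ with $N_k\le L\|\cdot\|_\infty$, and define
$$\ell_k=\sup_{g\ne0}\frac{N_k(g)^2}{\|g\|_\infty^2+\sum_{i<k}N_i(g)^2}.$$
Then $\sum_k\min\{1,\ell_k\}\le2d\log(1+KL^2)$.

*Proof.* Use the Euclidean structure (2), and let $g_k$ attain the supremum. By the Hahn–Banach theorem, there is $z_k$ with $\langle z_k,g_k\rangle=N_k(g_k)$ and $|\langle z_k,g\rangle|\le N_k(g)$ for all $g$. In particular, $\|z_k\|_2^2\le L^2\dim\mathcal L$.

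Put $\Sigma_k=I+\sum_{i<k}z_iz_i^\top$. Then
$$\ell_k\le\frac{\langle z_k,g_k\rangle^2}{g_k^\top\Sigma_kg_k}\le z_k^\top\Sigma_k^{-1}z_k .$$
Since $\min\{1,t\}\le2\log(1+t)$, the standard determinant argument gives
$$\sum_k\min\{1,\ell_k\}\le2\log\det\Sigma_{K+1}\le2d\log(1+KL^2).\qquad∎$$
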